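# The Optimal Order of Convergence of Minimization from Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast a smooth function of $n$ variables can be minimized from exact scalar linear measurements. Speed is measured by the order, the factor by which the number of correct digits asymptotically grows per $n(n+1)/2$ measurements. For large $n$ the optimal order is $\Theta(n/\sqrt{\ln n})$. No adaptive randomized method exceeds it, even with unlimited memory and arbitrary continuous linear functionals, on almost every function from a fixed distribution of analytic, strongly convex functions. It is attained locally by a Newton method that measures partial derivatives and linear functionals of the Hessian, of arbitrary rank. The classical methods reach $\Theta(n/\ln n)$. For methods restricted to function values, a gap of $O(\sqrt{\ln n})$ remains.

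## 1 Introduction

Consider a smooth function $f\colon\mathbb R^n\to\mathbb R$ whose Hessian $H$ is accessible only through numbers $U\bullet H=\mathrm{Tr}[UH]$. An estimate $Y$ of $H$ can be improved by the projection step

$$Y\leftarrow Y-\big((Y-H)\bullet U\big)\,U,\qquad \|U\|_F=1. \tag{1}$$

Leventhal and Lewis [10] proposed this step for random matrices $U$ of rank one. Stich, Müller and Gärtner [15] computed its expected convergence exactly. Their aim was an analogue of Newton's method that is fed one scalar at a time, see also [16].

In this paper we ask how fast any such method can be. The Hessian has $N=n(n+1)/2$ entries, so Newton's method spends about $N$ measurements to double the number of correct digits. We show that the least possible asymptotic price of a doubling is

$$\frac{N}{\log_2 n-\tfrac12\log_2\log_2 n+O(1)}$$

measurements.

The rest of this introduction fixes the model and explains where the answer comes from. In Section 2 we state the main theorem and prove that no method is faster. In Section 3 we apply the step (1) to construct a method of optimal order. Section 4 discusses earlier work. Appendix A contains two lemmas on matrices, and Appendix B the probabilistic estimates.

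### 1.1 First observations

A *measurement* is the exact value of a continuous linear functional on $C^\infty(\mathbb R^n)$. Examples are a function value, a partial derivative of any order, a number $U\bullet\nabla^2f(x)$, an integral over a bounded set, and any finite linear combination of these.

A *method* chooses each functional as a measurable function of a random seed and of all earlier answers. After $t$ measurements it outputs, again measurably, an estimate $x_t$ of the minimizer $x^*$. Computation and memory are free. A run has *order at least $q$* if, for some $c>0$ and all large $t$,

$$\|x_t-x^*\|\le\exp\big(-c\,q^{t/N}\big).$$

The number $(\ln q)/N$ is the Ostrowski efficiency used in [3].

**Remark 1.1.** *With random rank-one matrices $U$, $N$ steps (1) asymptotically reduce the mean squared error of $Y$ by a constant factor [15]. They add a bounded number of digits to $Y$. We will instead choose $U$ so that the number of digits is multiplied.*

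### 1.2 The classical orders

The standard way to save measurements is to keep one Hessian for $s$ Newton steps.

**Remark 1.2** (Shamanskii [14], see also [3]). *For a Lipschitz Hessian, such a cycle has local order $s+1$. It needs at most $N+s(n+1)$ measurements. With sufficiently small difference steps, all of them can be function values. The order per $N$ measurements is*

$$\max_s\,(s+1)^{n/(n+2s)}=\Theta(n/\ln n).$$

Brent [3] obtained the same order for systems of $n$ equations, counting evaluations of single components.

### 1.3 Motivation

The following heuristic predicts the answer. It is not used in the proofs.

Suppose the digits double every $w$ measurements, so that $q=2^{N/w}$. The last $N-w$ measurements leave a $w$-dimensional space of Hessians untouched. On this stale space we know only about a fraction $1/q$ of the current digits. Hence a doubling takes about $q$ correction steps.

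A $w$-dimensional space of symmetric matrices acts on at least $\sqrt w$ directions, so each correction should cost $\sqrt w$ measurements. This gives $q\sqrt w\lesssim w$, that is, $q\lesssim n/\sqrt{\ln n}$.

The classical methods pay $n$ measurements per correction. To pay only $\sqrt w$, a method has to keep the stale space concentrated on few directions at all times.

## 2 The Optimal Order

Throughout, $n$ exceeds a sufficiently large absolute constant. We fix the parameters

$$\omega=\frac n{\sqrt{\ln n}},\qquad p=\lceil\log_{128}(2\omega)\rceil,\qquad T=\Big\lfloor\frac N{p+10}\Big\rfloor,\qquad \kappa=\Big\lfloor\frac Tn\Big\rfloor .$$

Since $T=(\frac12\ln128+o(1))\,\omega^2$, we have

$$\sqrt T\le128^p,\qquad (p+10)T\le N\le(p+11)T,\qquad \binom{\kappa+2}3>T\ge32. \tag{2}$$

### 2.1 The main theorem

**Theorem 2.1.** *There are absolute constants $c_0,C_0>0$ such that the following holds for all sufficiently large $n$.*

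*(i) There is a probability distribution $\mu$ on real analytic functions with $\frac34I\preceq\nabla^2f\preceq\frac54I$ on $\mathbb R^n$ that has the following property. For every method and $f\sim\mu$, there is almost surely a finite $M$ with*

$$\|x_t-x^*\|\ge\exp\big(-M(C_0\omega)^{t/N}\big)\qquad\text{for all }t\ge1 .$$

*(ii) There is a deterministic method that measures only numbers $\partial_if(x)$ and $U\bullet\nabla^2f(x)$ and has the following property. Let $\nabla f(x^*)=0$, and let $\nabla^2f$ be nonsingular at $x^*$ and Lipschitz near $x^*$. Then every run started sufficiently close to $x^*$ has order at least $c_0\omega$.*

Part (i) holds simultaneously for any countable set of methods. In particular it covers a locally convergent method with all rational starting points. So a good starting point does not raise the order.

### 2.2 Consequences

Taking logarithms twice gives the cost of high accuracy.

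**Corollary 2.2.** *Fix a large $n$ and let $\varepsilon\to0$. The number of measurements that is necessary in the setting of (i), and sufficient in the setting of (ii), to reach $\|x_t-x^*\|\le\varepsilon$ is*

$$\frac{N\,\ln\ln(1/\varepsilon)}{\ln n-\frac12\ln\ln n+O(1)} ,$$

*where the term $O(1)$ is bounded by an absolute constant.*

Function values are measurements. So are linear functionals of the system $F=\nabla f$. Part (i) and Section 1.2 therefore give the following.

**Corollary 2.3.** *For large $n$, the best order that a locally convergent method can guarantee is $\Omega(n/\ln n)$ and $O(n/\sqrt{\ln n})$ in each of two problems:*

- *smooth strongly convex minimization from function values;*
- *the solution of smooth nonsingular systems from component values.*

### 2.3 The hard distribution and three lemmas

Let $\mathcal H$ be the real Hilbert space with orthonormal basis

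$$b_\alpha(x)=e^{-x\cdot x}\,x^\alpha/\alpha!,\qquad\alpha\in\mathbb N_0^n .$$

Let $\mathbb B$ be the closed unit ball of $\mathbb C^n$, and put

$$\|g\|_*=\sup_{\mathbb R^n}\|\nabla^2g\|+\sup_{\mathbb B}\big(\|\nabla g\|+\|\nabla^2g\|\big).$$

On $\mathbb R^n$ we have $|x^\alpha|e^{-x\cdot x}\le\sqrt{\alpha!}$, and it follows that $\sum_\alpha\|b_\alpha\|_*<\infty$. With independent standard normal coefficients $\xi_\alpha$, put

$$G=\sum_\alpha\xi_\alpha b_\alpha,\qquad f(x)=\tfrac12\|x\|^2+G(x).$$

The series almost surely converges locally uniformly on $\mathbb C^n$. The event $\Omega=\{\|G\|_*\le\frac14\}$ has positive probability, and $\mu$ is the law of $f$ given $\Omega$. On $\Omega$ we have $\|x^*\|\le\frac14$, and we write $H=\nabla^2f(x^*)$.

Fix a method. Let $L_t\subseteq\mathcal H$ be the common kernel of its first $t$ functionals, with $L_t=\mathcal H$ for $t\le0$. These are the perturbations of $f$ that the method has not seen. For $\theta\in\mathcal H$ put

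$$g_\theta=H^{-1/2}\nabla\theta(x^*),\qquad B_\theta=H^{-1/2}\nabla^2\theta(x^*)H^{-1/2}.$$

Let $\Sigma_t=\sum g_\theta g_\theta^T$, summed over an orthonormal basis of $L_t$. Then $\Sigma_{t-1}-\Sigma_t$ is positive semidefinite of rank at most one. To first order, the unseen perturbations of norm at most one move the minimizer within the ellipsoid

$$\mathcal E_t=\{H^{-1/2}\Sigma_t^{1/2}z:\|z\|\le1\}.$$

For a real polynomial $P$, let $\|P\|$ be the Euclidean norm of its coefficients, and let $P[\theta]=(P(\partial)\theta)(x^*)$. We put

$$\|P\|_t=\sup\{|P[\theta]|:\theta\in L_t,\ \|\theta\|\le1\},\qquad \|P\|_{t,\lambda}^2=\|P\|_t^2+\lambda^2\|P\|^2 .$$

Thus $\|P\|_t$ is the remaining uncertainty about the derivative $P(\partial)f$ at the point $x^*$. We identify a vector $v$ with the linear polynomial $v\cdot x$.

The first lemma says that the method cannot place its measurements in special position relative to $x^*$. It is the only probabilistic ingredient and is proved in Appendix B.

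**Lemma 2.4.** *Almost surely on $\Omega$ there is a finite $C_1$ such that the following holds for all integers $t,r\ge0$ and $\ell\ge2$, with $\lambda=e^{-\ell}$ and $R=(t+r+\ell)^{C_1}$.*

*(i) Every $v\in\mathcal E_t$ satisfies $\|v\|\le R\,(\|x_t-x^*\|+\lambda)$.*

*(ii) If $v\in\mathcal E_t$ and $\deg P\le r$, there is $P'$ with $\deg P'\le r$ and $\|vP+P'\|_{t,\lambda}\le R\,\|P\|_{t,\lambda}$.*

*(iii) If $\theta\in L_t$ and $g_\theta=0$, then $S=\Sigma_t+\lambda^2I$ satisfies $B_\theta SB_\theta\preceq R\,\|\theta\|^2S$.*

By (iii), the uncertainty ellipsoid is nearly invariant under unseen Hessians. The second lemma, proved in Appendix A, shows that such ellipsoids shrink slowly. It supplies the square root in Section 1.3.

**Lemma 2.5.** *Let $K$ be a $D$-dimensional space of symmetric $n\times n$ matrices, and let $T\ge2\sqrt D$ and $h\ge0$. Let $S_0\succeq\dots\succeq S_T\succ0$ have consecutive differences of rank at most one. Assume that $\|\ln S_0-\ln S_T\|\le\Lambda$ and that*

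$$BS_tB\preceq e^h\|B\|_F^2\,S_t\qquad\text{for all }B\in K,\ 0\le t\le T.$$

*Then some $B\in K$ with $\|B\|_F=1$ satisfies*

$$\mathrm{Tr}\big[B^2(\ln S_0-\ln S_T)\big]\le\frac{2T}D\Big(\Lambda+6\sqrt D\,(h+\ln2n)\Big).$$

For the rest of this section, fix a run for which Lemma 2.4 holds. Let $E$ be a large integer and put $E_j=128^jE$. Constants $C$ and $O(\cdot)$ may depend on $n$ and on the run, but not on $j$ or $E$. Consider the statement

$$(\mathrm A_j)\qquad \mathcal E_{jT}\text{ contains a centered $\kappa$-dimensional ball of radius }e^{-E_j}.$$

The third lemma says that uncertainty about $x^*$ produces new uncertainty about all derivatives of order at most two.

**Lemma 2.6.** *If $E$ is large enough, the following holds for every $j\ge-p$. If $(\mathrm A_i)$ holds for $1\le i\le j$, then*

$$\|P\|_{jT}\ge e^{-13E_j}\|P\|\qquad\text{whenever }\deg P\le2.$$

*Proof.* For $-p\le j\le0$ the claim holds because $\|\cdot\|_0$ is a norm on the polynomials of degree at most two.

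Let $j\ge1$ and $\lambda=e^{-13E_j}$. We use Lemma 2.4 only with $t\le jT$ and $r\le3j+2$, so we may take $R=E_j^C$. For a homogeneous polynomial $F$ of degree $r$, put

$$\nu_i(F)=\min\{\|F+F'\|_{iT,\lambda}:\deg F'<r\}.$$

*Going back $T$ measurements.* Let $1\le i\le j$, and let $v_1,\dots,v_\kappa$ be an orthonormal basis of the span of the ball in $(\mathrm A_i)$. Lemma 2.4 (ii) gives $\nu_i(v_aF)\le Re^{E_i}\nu_i(F)$ for each $a$. Hence for each cubic monomial $Q_a$ in $v_1,\dots,v_\kappa$ there is a polynomial $P_a$ with leading form $Q_aF$ and

$$\|P_a\|_{iT,\lambda}\le(Re^{E_i})^3\,\nu_i(F).$$

By (2) there are more than $T$ such monomials. The orthogonal complement of $L_{iT}$ in $L_{(i-1)T}$ has dimension at most $T$. So some combination $\sum c_aP_a$ with $\sum|c_a|=1$ vanishes on this complement. Its norms at the times $iT$ and $(i-1)T$ then agree. The cubic form $Q=\sum c_aQ_a$ therefore satisfies

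$$\nu_{i-1}(QF)\le(Re^{E_i})^3\,\nu_i(F),\qquad\|Q\|\ge1/C. \tag{3}$$

The second bound holds by compactness.

*Time zero.* The function $\theta(x)=e^{-x\cdot x}F(x-x^*)$ lies in $\mathcal H$ and has norm at most $C^rr!\,\|F\|$. Its derivatives of order less than $r$ vanish at $x^*$, and $F[\theta]\ge e^{-1}\|F\|^2$. Therefore

$$\nu_0(F)\ge\|F\|/(e\,C^rr!). \tag{4}$$

*Iteration.* Let $F$ be homogeneous of degree at most two. Apply (3) for $i=j,\dots,1$, and apply (4) to the resulting product.

The Mahler measure $\mathcal M$ is multiplicative and satisfies $\mathcal M(P)\le\|P\|\le2^{n\deg P}\mathcal M(P)$, see [11]. So the product has norm at least $C^{-j}\|F\|$. For large $E$ we obtain

$$\nu_j(F)\ge\exp\Big(-3\sum_{i=1}^jE_i-O(j\ln E_j+j^2)\Big)\|F\|\ge e^{-4E_j}\|F\|.$$

Finally, split $P=F_0+F_1+F_2$ into homogeneous parts. For $r=2,1,0$ we get

$$e^{-4E_j}\|F_r\|\le\|P\|_{jT,\lambda}+C\sum_{s>r}\|F_s\|.$$

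Hence $\|P\|\le Ce^{12E_j}\|P\|_{jT,\lambda}\le\|P\|_{jT,\lambda}/(2\lambda)$. This implies $\|P\|_{jT}\ge\lambda\|P\|$. □

### 2.4 Proof of the main theorem, part (i)

We prove $(\mathrm A_j)$ for all $j\ge1$ by induction. The idea is to apply Lemma 2.5 to Hessians that have stayed unseen for almost $N$ measurements.

Let $j\ge0$. Assume $(\mathrm A_i)$ for $1\le i\le j$, and suppose that $(\mathrm A_{j+1})$ fails. Put

$$\ell=E_{j+1},\qquad S_t=\Sigma_{jT+t}+e^{-2\ell}I\qquad(0\le t\le T).$$

*The two ends of the chain.* Lemma 2.6, applied to linear polynomials, gives $S_0\succeq e^{-27E_j}I$. Since $(\mathrm A_{j+1})$ fails, all but the $\kappa$ largest eigenvalues of $S_T$ are at most $\frac94e^{-2\ell}\le e^{1-2\ell}$. Moreover $e^{-2\ell}I\preceq S_t\preceq CI$, so we can take $\Lambda=2\ell+C$.

*The stale Hessians.* Apply Lemma 2.6 at time $(j-p)T$. By duality, the map from $\theta\in L_{(j-p)T}$ to its derivatives of order at most two at $x^*$ has a linear right inverse of norm at most $e^{13E_{j-p}}$. So there is a linear map $B\mapsto\theta(B)\in L_{(j-p)T}$ on the symmetric matrices with

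$$g_{\theta(B)}=0,\qquad B_{\theta(B)}=B,\qquad\|\theta(B)\|\le2e^{13E_{j-p}}\|B\|_F.$$

We impose two requirements on $B$:

- $\theta(B)\in L_{(j+1)T}$, which amounts to at most $(p+1)T$ linear conditions;
- $B$ annihilates the $\kappa$ leading eigenvectors of $S_T$, which amounts to at most $\kappa n\le T$ conditions.

By (2), both hold on a space $K$ of dimension $D=8T$. Every $B\in K$ with $\|B\|_F=1$ satisfies

$$\mathrm{Tr}\big[B^2(\ln S_0-\ln S_T)\big]\ge2\ell-1-27E_j .$$

*The contradiction.* By Lemma 2.4 (iii), the hypothesis of Lemma 2.5 holds with

$$h+\ln2n\le26E_{j-p}+O(\ln E_{j+1})\le27E_{j-p}.$$

By (2) we have $\sqrt T\,E_{j-p}\le E_j$. Lemma 2.5 now yields

$$2\ell-1-27E_j\le\tfrac14\big(2\ell+C+6\sqrt8\cdot27E_j\big)\le\tfrac12\ell+C+115E_j .$$

As $\ell=128E_j$, this says $192E_j\le142E_j+C+1$. That is false for large $E$, and the induction is complete.

*The error.* Let $t\ge1$ and $j=\lceil t/T\rceil$. The ellipsoid $\mathcal E_t\supseteq\mathcal E_{jT}$ contains a vector of length $e^{-E_j}$. Lemma 2.4 (i) with $\ell=2E_j$ gives

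$$\|x_t-x^*\|\ge E_j^{-C}e^{-E_j}-e^{-2E_j}\ge e^{-2E_j}\ge\exp\big(-256E\cdot128^{t/T}\big).$$

By (2), $128^{N/T}\le128^{p+11}\le2\cdot128^{12}\,\omega$. This proves part (i). □

## 3 An Application of Iterative Projections

We now prove part (ii). The error of the Hessian estimate is split into components of different ages. Apart from one auxiliary component, each acts on only about $\omega$ directions. Every measurement made on these components to compute a Newton step is used a second time, in a projection step (1).

### 3.1 The method

Put

$$k=\Big\lceil\frac{2n}{\sqrt{\log_2n}}\Big\rceil,\qquad m=\lfloor\log_2k\rfloor-6,\qquad m'=m-\lceil2\log_2m\rceil .$$

Let $d_s=k2^s$ for $1\le s<m$. Choose the integer $d_m$ such that $z=N-\sum_{s=1}^ms\,d_s$ lies in $[nk,nk+m)$. Put $d=\sum_{s=1}^m d_s$. Then

$$0\le md-(N-z)=\sum_{s<m}(m-s)\,d_s\le2k2^m\le k^2/32 . \tag{5}$$

Hence $d=(1+o(1))k^2/8$. In particular $d\le k^2/4$ and $d_m\ge k2^m$.

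Let $\mathrm{SYM}_n$ be the space of symmetric matrices. Its matrices of rank at most $k$ form an algebraic cone of dimension at most $nk$. So we can fix a generic $z$-dimensional subspace $Z$ such that every nonzero matrix in $Z^\perp$ has rank greater than $k$. We split it as $Z=Z_0\oplus\dots\oplus Z_{m'-1}$, with parts of dimension at most $\lceil z/m'\rceil$.

Call a subspace of $\mathrm{SYM}_n$ *narrow* if the ranges of all its matrices lie in one $k$-dimensional subspace of $\mathbb R^n$. The purpose of $Z$ is the following lemma, proved in Appendix A.

**Lemma 3.1.** *Every subspace $F\supseteq Z$ of codimension $d$ in $\mathrm{SYM}_n$ has a narrow complement. The complement can be taken from a fixed finite list, in such a way that the projection onto it along $F$ has norm bounded in terms of $n$ only.*

In this section the index $i$ counts Newton steps. The method keeps an iterate $x_i$, a matrix $Y$, and a decomposition

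$$\mathrm{SYM}_n=Z\oplus V_1\oplus\dots\oplus V_m,\qquad V_s\text{ narrow},\quad\dim V_s=d_s+\dots+d_m.$$

Write $H_i=\nabla^2f(x_i)$, and decompose the error accordingly as $Y-H_i=X_Z+X_1+\dots+X_m$.

Any linear functional of a component costs one measurement $U\bullet H_i$. So a product of $X_s$ with a vector costs at most $k$ measurements, because $V_s$ is narrow. A product of $X_Z$ with a vector costs at most $n$.

For $0\le s\le m$ define

$$K_s=Y-\sum_{r>s}X_r-\mathbf 1_{\{s<m'\}}X_Z .$$

Thus $K_m=Y$ and $K_0=H_i$. We approximate the inverses of these matrices by the iteration of Schulz [13]:

$$R_m=Y^{-1},\qquad R_{s-1}\,y=R_sy+R_s\big(y-K_{s-1}R_sy\big). \tag{6}$$

One application of $R_0$ to a vector uses $2^{s-1}$ products with $K_{s-1}$. In total it uses $2^s-1$ products with $X_s$ and $2^{m'}-1$ products with $X_Z$.

Step $i$ has three parts.

1. **Solve.** Measure $\nabla f(x_i)$ and compute $x_{i+1}=x_i-R_0\nabla f(x_i)$ by (6). Skip any functional of $X_s$ that is a linear combination of functionals of $X_s$ measured earlier in this step.

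2. **Project.** The measured functionals of $X_s$ have the form $U\bullet X_s$ with $U\in V_s$. There are at most $k2^s\le d_s$ of them. Measure further ones until these $U$ span a subspace $M_s\subseteq V_s$ of dimension exactly $d_s$. For each $s$, replace $Y$ by $Y-\sum_U(U\bullet X_s)U$, where $U$ runs through an orthonormal basis of $M_s$. Also measure the component of $X_Z$ in $Z_{i\bmod m'}$ and subtract it from $Y$.

3. **Renew.** For $s<m$, the orthogonal complement of $M_s$ in $V_s$ becomes the new $V_{s+1}$. The old $V_m=M_m$ is used up. The new $V_1$ is the complement of the new $Z\oplus V_2\oplus\dots\oplus V_m$ given by Lemma 3.1.

To start, measure $Y=H_0$. Take any decomposition with the right dimensions and apply the renewal $m$ times with arbitrary subspaces $M_s$. After that, all $V_s$ are narrow.

### 3.2 Proof of the main theorem, part (ii)

*Cost.* A step uses at most $w=n+d+\lceil z/m'\rceil+n2^{m'}$ measurements. Each of $n$, $n2^{m'}$, $k^2/m$ and $z/m'-z/m$ is $O(N/m^2)$, with absolute constants. By (5),

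$$w\le N/m+O(N/m^2).$$

Hence $N/w\ge m-O(1)$ and $2^{N/w}\ge c_0\omega$. It remains to show that every step doubles the number of digits. From now on, constants may depend on $n$ and $f$.

*The decompositions are uniformly well conditioned.* The space $V_s$ lies in a complement chosen by Lemma 3.1 for some space containing $Z\oplus V_{s+1}\oplus\dots\oplus V_m$. Splitting off the components in the order $s=1,\dots,m$ therefore bounds all component projections by a constant.

*The error components.* Put $\varepsilon_l=\gamma\,2^{-2^l}$ for all integers $l$, where $\gamma>0$ is small. Then $\varepsilon_l^2=\gamma\,\varepsilon_{l+1}$. We show by induction that $\|x_0-x^*\|\le\varepsilon_0$ implies $\|x_i-x^*\|\le\varepsilon_i$ for all $i$.

Assume this up to index $i$. Then $\|H_{l+1}-H_l\|\le C\varepsilon_l$ for $0\le l<i$. The component that is now $X_s$ was zero at the end of step $i-s$, or at the start if $i<s$. Since then it has received components of the differences $H_l-H_{l+1}$ and has been projected orthogonally. Similarly, each part of $X_Z$ was zero within the last $m'$ steps. Therefore

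$$\|X_s\|\le C\varepsilon_{i-s},\qquad\|X_Z\|\le C\varepsilon_{i-m'},\qquad\|K_{s-1}-K_s\|\le C\varepsilon_{i-s}.$$

In particular all $K_s$ lie within $C\gamma$ of $\nabla^2f(x^*)$ and have bounded inverses.

*The linear solve.* We claim that $\|I-K_sR_s\|\le\varepsilon_{i-s}$. This is trivial for $s=m$. If it holds for $s$, then $\|R_s\|\le C$, and (6) gives

$$\|I-K_{s-1}R_{s-1}\|=\|(I-K_{s-1}R_s)^2\|\le C\varepsilon_{i-s}^2=C\gamma\,\varepsilon_{i-s+1}.$$

For small $\gamma$ the claim follows. Thus $\|R_0-H_i^{-1}\|\le C\varepsilon_i$. The usual estimate for a Newton step now gives

$$\|x_{i+1}-x^*\|\le C\varepsilon_i^2\le\varepsilon_{i+1}.\qquad\square$$

## 4 Discussion and Conclusions

We have determined, for large $n$ and up to a constant factor, the best order of convergence that linear measurements allow. The result is asymptotic in the accuracy and counts only exact measurements. We have not estimated the radius of convergence or the arithmetic cost of the method in Section 3.

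The question of the best efficiency in $n$ dimensions goes back to Brent [2, 3]. In one variable, Brent, Winograd and Wolfe [4] found the optimal order of root finding with memory. In several variables, the optimality results known to us concern restricted classes. Traub and Woźniakowski [17] treat general linear information for stationary one-point iterations, and Jankowska [8] treats secant information. Doikov and Grapiglia [5] give global guarantees for derivative-free methods that reuse Hessians.

Recent lower bounds address other regimes. Dorn et al. [6] prove that minimizing a convex quadratic can require $\Omega(n^2)$ function values. Kerger [9] proves a nearly quadratic bound for deterministic nonsmooth convex minimization. Arjevani, Shamir and Shiff [1] obtain a $\ln\ln(1/\varepsilon)$ term when each query returns a full Hessian. These results do not determine the order per scalar measurement.

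Our proofs borrow several classical ideas. The rotation of two Gaussian copies in Appendix B is due to Maurey and Pisier [12]. Lemma 2.6 is a quantitative form of the generalized Wronskian argument. Lemma 2.4 (iii) reflects the fact that the image of a map of constant rank has the same tangent space along each fibre. The trace inequality in Appendix A is due to Hiai and Petz [7].

One natural question remains open. The method of Section 3 uses matrices $U$ of high rank, whereas a second difference of function values measures a matrix of rank one. We do not know whether function values alone can reach the order $n/\sqrt{\ln n}$.

## A Two Lemmas on Matrices

*Proof of Lemma 2.5.* For $s<t$ consider the quadratic form

$$\Delta_{s,t}(B)=\mathrm{Tr}\big[B^2(\ln S_s-\ln S_t)\big]$$

on $K$, equipped with the Frobenius norm. The logarithm is operator monotone, so the eigenvalues of $\Delta_{s,t}$ lie in $[0,\Lambda]$. These forms are additive over adjacent intervals. Put $h'=h+\ln2n$. We first show that

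$$\Delta_{s,t}\text{ has at most }(t-s)^2\text{ eigenvalues greater than }h'. \tag{7}$$

*A large subspace maps the old ellipsoid into the new one.* Let $r=\min(t-s,n)$. By simultaneous diagonalization, $S_s=AA^T$ and $S_t=A\Gamma^2A^T$, where $\Gamma$ is positive diagonal and its last $n-r$ diagonal entries equal one. For $B\in K$ of unit norm put $\hat B=A^{-1}BA$. The hypothesis at the times $s$ and $t$ says

$$\|\hat B\|^2\le e^h,\qquad\|\Gamma^{-1}\hat B\Gamma\|^2\le e^h .$$

Require that the upper left $r\times r$ block of $\hat B$ vanishes. This is a set of $r^2$ linear conditions on $B$. Then the first $r$ columns of $\Gamma^{-1}\hat B$ are those of $\hat B$, and the other columns are those of $\Gamma^{-1}\hat B\Gamma$. Hence $\|\Gamma^{-1}\hat B\|^2\le2e^h$, which means

$$BS_sB\preceq2e^hS_t. \tag{8}$$

*From (8) to (7).* We show that (8) implies $\Delta_{s,t}(B)\le h'$ for every symmetric $B$ of unit norm. By continuity we may assume that $B$ is invertible. Hiai and Petz [7] proved that positive definite matrices $X,S$ satisfy

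$$\mathrm{Tr}[X(\ln X+\ln S)]\le\mathrm{Tr}\big[X\ln(X^{1/2}SX^{1/2})\big].$$

Take $X=B^2$. The matrix $BSB$ is the conjugate of $X^{1/2}SX^{1/2}$ by the orthogonal matrix $\mathrm{sign}(B)$, which commutes with $X$. With (8) and monotonicity of the logarithm we get

$$\mathrm{Tr}[X\ln X]+\mathrm{Tr}[X\ln S_s]\le\mathrm{Tr}[X\ln(BS_sB)]\le h+\ln2+\mathrm{Tr}[X\ln S_t].$$

Since $\mathrm{Tr}[X]=1$, we have $\mathrm{Tr}[X\ln X]\ge-\ln n$. So $\Delta_{s,t}(B)\le h'$, and (7) follows from the minimax principle.

*A recurrence.* Let $\sigma(a)$ be the maximum, over intervals with $t-s\le a$, of the sum of the $a^2$ largest eigenvalues of $\Delta_{s,t}$. We pad with zeros if $a^2>D$. Clearly $\sigma(1)\le\Lambda$.

Sums of largest eigenvalues are subadditive. Splitting an interval in two and using (7) gives

$$\sigma(2a)\le2\big(\sigma(a)+3a^2h'\big).$$

Hence $\sigma(a)\le a\Lambda+3a^2h'$ for every power of two $a$.

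Choose such an $a$ with $\sqrt D\le a<2\sqrt D$. Split $[0,T]$ into at most $2T/a$ intervals of length at most $a$. Then

$$\mathrm{Tr}[\Delta_{0,T}]\le\frac{2T}a\,\sigma(a)\le2T\big(\Lambda+6\sqrt D\,h'\big).$$

The smallest eigenvalue of $\Delta_{0,T}$ is at most this trace divided by $D$. □

*Proof of Lemma 3.1.* The space $F^\perp\subseteq Z^\perp$ has dimension $d\le k^2/4$. Fix a nonzero $Q\in F^\perp$; its rank exceeds $k$. We claim that the set

$$\{X\in\mathbb R^{n\times k}:X^TQX=0\}$$

has codimension at least $k^2/4$. Let $s$ be the rank of $QX$.

- The matrices $X$ with a given $s\le k/2$ form a set of codimension $(\operatorname{rank}Q-s)(k-s)\ge k^2/4$.
- Where $s>k/2$, the differential of $X\mapsto X^TQX$ has rank $sk-s(s-1)/2\ge k^2/4$.

This proves the claim. Now let $Q$ range over the unit sphere of $F^\perp$. The union of the above sets is semialgebraic of dimension at most $d-1+nk-k^2/4<nk$. So some $X$ of rank $k$ satisfies $X^TQX\ne0$ for all nonzero $Q\in F^\perp$.

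This means that $F$ and the narrow space $\{XAX^T:A\in\mathrm{SYM}_k\}$ together span $\mathrm{SYM}_n$. The narrow space therefore contains a complement of $F$.

A complement of $F$ is also a complement of all nearby spaces, with locally bounded projections. The admissible spaces $F$ form a compact subset of a Grassmannian, so finitely many complements suffice. □

## B Typical Runs

In this appendix, constants depend only on $n$. We begin with a fact about functions of one variable.

**Lemma B.1.** *Let $u$ be a holomorphic map from the disc $|z|<4$ to a Hilbert space, with $\|u\|\le1$. Let $\ell\ge1$ and $R>0$. The set of $s\in[-1,1]$ with $\|u(s)\|\ge e^{-\ell}$ and $\|u'(s)\|>R\|u(s)\|$ has measure at most $C\ell^4/R$.*

*Proof.* We may assume that $R\ge1$ and that the set is nonempty. By Cauchy's estimates, a Taylor polynomial $P$ of some degree $d\le C\ell$ approximates both $u$ and $u'$ within $e^{-\ell}/2$ on $[-1,1]$.

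For real $s$, the function $\|P(s)\|^2$ is a nonzero polynomial of degree at most $2d$. Put $\gamma=9d^3/R$, and discard the points within distance $\gamma$ of its complex zeros. They have measure at most $4d\gamma$.

Let $s$ be a remaining point. Factoring the polynomial shows that $\|P(s')\|\le e\|P(s)\|$ for real $s'$ with $|s'-s|\le\gamma/d$. Markov's inequality for polynomials gives $\|P'(s)\|\le(ed^3/\gamma)\|P(s)\|$. If also $\|u(s)\|\ge e^{-\ell}$, then

$$\|u'(s)\|\le\Big(\frac{eR}6+\frac12\Big)\|u(s)\|\le R\,\|u(s)\|.\qquad\square$$

Let $\mathcal F_t$ be generated by the seed and the first $t$ answers. Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $L_t$.

**Lemma B.2.** *Let $\ell,R\ge1$. Let $u$ be an $\mathcal F_t$-measurable entire map from $\mathbb C^n$ to a Hilbert space, with $\|u\|\le e^\ell$ on $\mathbb B$ and $\|u\|\ge e^{-\ell}$ on $\mathbb B\cap\mathbb R^n$. Then*

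$$\Pr\big[\,\Omega\text{ and }\|\partial_vu(x^*)\|>R\|u(x^*)\|\text{ for some }v\in\mathcal E_t\,\big]\le C\ell^2/\sqrt R .$$

*Proof.* Orthonormalize the measured functionals on $\mathcal H$ one after the other. Define $\Pi G$ by subtracting from $G$ its finitely many measured components. By induction on $t$, given $\mathcal F_t$, the part $G-\Pi G$ is determined, and $\Pi G$ has the law of $\Pi\tilde G$ for an independent copy $\tilde G$ of $G$. Hence the process

$$G_s=(G-\Pi G)+\cos s\;\Pi G+\sin s\;\Pi\tilde G$$

is stationary in real $s$, given $\mathcal F_t$.

Whenever $\|G_s\|_*\le\frac12$, also for complex $s$, the map $-\nabla G_s$ is a contraction of $\mathbb B$. Its fixed point $x(s)$ is holomorphic in $s$, and it is real for real $s$. Call a real $s$ *bad* if

$$\|G_s\|_*\le\tfrac14\qquad\text{and}\qquad\|(u\circ x)'(s)\|>\tfrac R2\,\|u(x(s))\|.$$

On $\Omega$ we have $x(0)=x^*$ and $x'(0)=-H^{-1}\nabla(\Pi\tilde G)(x^*)$. Given $G$ and the seed, this vector is a centered Gaussian with covariance $H^{-1/2}\Sigma_tH^{-1/2}$. A standard normal variable exceeds $\frac12$ in absolute value with probability more than $\frac12$. So the probability in the lemma is at most $2\Pr[0\text{ is bad}]$.

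Put $\delta=\ell^2/\sqrt R$. We may assume $\delta\le\frac14$. By stationarity, $\Pr[0\text{ is bad}]$ is the expected fraction of bad points in $[-\delta,\delta]$.

The variable $W=\|\Pi G\|_*+\|\Pi\tilde G\|_*$ has expectation at most $2\sum_\alpha\|b_\alpha\|_*$. So $W\le1/(40\delta)$ except with probability $C\delta$. Suppose this bound holds and $[-\delta,\delta]$ contains a bad point. Then $\|G_s\|_*\le\frac12$ for all complex $|s|<4\delta$. Lemma B.1, applied to $z\mapsto e^{-\ell}u(x(\delta z))$, bounds the fraction of bad points by $C\ell^4/(\delta R)=C\delta$. □

*Proof of Lemma 2.4.* For each triple $(t,r,\ell)$ we apply Lemma B.2 to three maps.

The first is $u(x)=(x-\bar x_t,\lambda)$, where $\bar x_t$ is the point of the real unit ball closest to $x_t$.

For the other two, let $\mathcal P$ be either the space of polynomials of degree at most $r$ or the space of linear forms. Define

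$$J(x)P=\Big(\Pi\sum_\alpha(P(\partial)b_\alpha)(x)\,b_\alpha,\ \lambda P\Big),\qquad u(x)=\bigwedge_PJ(x)P ,$$

where the exterior product runs over the monomials of $\mathcal P$. The values of $J(x)$ lie in the complexification of $\mathcal H\oplus\mathcal P$, and $\|J(x^*)P\|=\|P\|_{t,\lambda}$.

For real $x$ we have $\|u(x)\|\ge\lambda^{\dim\mathcal P}$. By Cauchy's estimates, each factor has norm at most $C\,r!$ on $\mathbb B$. So Lemma B.2 applies to all three maps with $C(r+\ell)^{n+2}$ in place of $\ell$.

For $R=(t+r+\ell)^{4n+16}$ the failure probability is at most $C(t+r+\ell)^{-4}$, which is summable over all triples. By the Borel–Cantelli lemma, almost surely only finitely many triples fail, and a larger exponent covers these. Thus for all three maps and all triples,

$$\|\partial_vu(x^*)\|\le R\,\|u(x^*)\|\qquad\text{for all }v\in\mathcal E_t. \tag{9}$$

For the first map, (9) gives (i).

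For the other maps, let $P\in\mathcal P$ with $\|P\|_{t,\lambda}=1$. Extend it to a basis $P=P_1,P_2,\dots$ such that the vectors $e_i=J(x^*)P_i$ are orthonormal. Using this basis changes $u$ only by a constant factor.

If $w$ is a unit vector orthogonal to all $e_i$, then

$$\langle\partial_vu(x^*),\,w\wedge e_2\wedge e_3\wedge\cdots\rangle=\langle\partial_vJ(x^*)P,\,w\rangle.$$

By (9), the vector $\partial_vJ(x^*)P$ is therefore within distance $R$ of the range of $J(x^*)$. By homogeneity, every $P\in\mathcal P$ admits $P'\in\mathcal P$ with

$$\|vP+P'\|_t^2+\lambda^2\|P'\|^2\le R^2\|P\|_{t,\lambda}^2. \tag{10}$$

The ellipsoids $\mathcal E_t$ are uniformly bounded, so $\lambda\|vP\|\le C\|P\|_{t,\lambda}$. This gives (ii), after increasing the exponent.

For (iii), take the linear form $P=H^{-1/2}y$ in (10) and evaluate at $\theta$. We have $P'[\theta]=0$, because $P'$ is a linear form and $g_\theta=0$. Maximizing over $v\in\mathcal E_t$ gives

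$$\|\Sigma_t^{1/2}B_\theta y\|^2\le2R^2\|\theta\|^2\,y^TSy .$$

Also $\lambda^2\|B_\theta y\|^2\le C\|\theta\|^2\,y^TSy$. Adding the two inequalities and increasing the exponent once more proves (iii). □
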